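# A Short Proof of Strong Convergence of a Viscosity Method for Split Common Null Point Problems between Hilbert Spaces and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Promluang and Kumam for a consistent split common null point problem with two maximal monotone operators. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. One operator acts on a Hilbert space and the other on a reflexive, strictly convex and smooth Banach space. The viscosity weights tend to zero and have infinite sum, the step sizes eventually stay in a compact subinterval of $(0,2/\|T\|^2)$, where $T$ is the linking operator, and the weight of the resolvent step eventually stays away from zero.

**Keywords.** Viscosity approximation; Split common null point problem; Maximal monotone operator; Metric resolvent; Strong convergence

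**MSC.** 47H05; 47H09; 47J25

## 1. Introduction

Minimizers of convex functions and solutions of monotone variational inequalities can be described as null points of maximal monotone operators. In a *split* problem, two such conditions are posed in different spaces and joined by a linear operator. Let $H$ be a Hilbert space, $E$ a Banach space and $T:H\to E$ a bounded linear operator. For maximal monotone operators $A:H\to2^H$ and $B:E\to2^{E^*}$, the *Split Common Null Point Problem* (*SCNPP*) reads:

$$\text{Find } x^*\in H \text{ such that } 0\in Ax^* \text{ and } 0\in B(Tx^*). \tag{1.1}$$

Its solution set is $\Omega:=A^{-1}(0)\cap T^{-1}(B^{-1}(0))$.

The split feasibility problem of Censor and Elfving [1] corresponds to two normal cone operators. Byrne, Censor, Gibali and Reich [2] treated (1.1) in Hilbert spaces. Takahashi [3] and Takahashi and Yao [4] solved it in Banach space settings by hybrid projection methods, and Alofi, Alsulami and Takahashi [5] used an iteration of Halpern type.

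The viscosity method of Moudafi [6] and Xu [7] obtains strong convergence by mixing a contraction $f$ into each step. Promluang and Kumam [8] applied it to (1.1) in the form

$$\begin{cases} y_n=\sigma_nx_n+(1-\sigma_n)J^A_{\lambda_n}\big(x_n-\lambda_nT^*J_E(Tx_n-Q^B_\mu Tx_n)\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\qquad n\ge1, \end{cases} \tag{1.2}$$

where $\lambda_n,\mu>0$, $J_E$ is the duality mapping, $J^A_\lambda$ is the resolvent of $A$ and $Q^B_\mu$ is the metric resolvent of $B$. Their main result is the following.

**Theorem 1.1** ([8, Theorem 3.2]). *Let $T\ne0$ and $\Omega\neq\emptyset$. Let $E$ be uniformly convex and 2-uniformly smooth, with $J_E$ having a Lipschitz constant $c_1<1/\|T\|^2$. Let $C\subset H$ be nonempty, closed and convex, and let $f:C\to C$ be a $k$-contraction, $0<k<1$. Let $\{x_n\}$ satisfy (1.2), where $\sigma_n,\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, and*

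(a) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(b) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(c) $0<\liminf\lambda_n\le\limsup\lambda_n<2/\|T\|^2$ *and* $\lambda_{n+1}-\lambda_n\to0$;

(d) $0<\liminf\sigma_n\le\limsup\sigma_n<1$ *and* $\sigma_{n+1}-\sigma_n\to0$;

(e) $\liminf\gamma_n>0$.

*Then $\{x_n\}$ converges strongly to a point $\bar x\in\Omega$ with $\bar x=P_\Omega f(\bar x)$.*

Here $P_\Omega$ is the metric projection, which in $H$ coincides with the sunny nonexpansive retraction $Q_\Omega$ of [8]. For (1.2) to make sense, either the iterates must lie in $C$ or the contraction must be defined on all of $H$. We cover both readings.

The argument in [8] has five steps. It uses Suzuki's lemma [9], the resolvent identity, the convergence of an implicit path [7], the demiclosedness principle, Opial's condition and Xu's lemma on real sequences [10].

Shorter routes to theorems of this kind are known. One uses the index selection lemma of Maingé [11], or its variant by Saejung and Yotkaew [12]; see Aoyama and Kohsaka [13] for a general viscosity theorem for quasinonexpansive mappings. Another divides the residual by $\alpha_n$ and moves it into the forcing term of Xu's lemma, as in Yao et al. [14]. The closest argument to ours, and the shortest that we know, is that of Sulaver [15, Lemmas 2.1 and 2.2, Theorems 3.1 and 4.1], which is set in Hilbert spaces and also allows vanishing parameters. It first bounds the whole sequence by induction and derives a second recursion for the squared error. It then proves a scalar lemma that needs this bound, and checks the hypothesis of the lemma along subsequences.

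Motivated by these works, we prove Theorem 1.1 with only one recursion and without the scalar lemma. The one-step estimates are standard, and the division by $\alpha_n$ is the device just described. Our simplification is to spend only *half* of the decrease supplied by the contraction. At any index where the desired decrease fails, the unused half appears in a single inequality, (3.5) below. That inequality bounds the iterate, makes both residuals small, and in the limit contradicts the definition of $\bar x$.

## 2. Preliminaries

All spaces are real, $H$ is identified with its dual, and $\rightharpoonup$ denotes weak convergence. From now on $E$ is reflexive, strictly convex and smooth, as is every space allowed in Theorem 1.1. Its *duality mapping* $J_E:E\to E^*$ is determined by

$$\langle y,J_Ey\rangle=\|y\|^2=\|J_Ey\|^2 .$$

The adjoint $T^*:E^*\to H$ satisfies $\|T^*\|=\|T\|$.

An operator $G:X\to2^{X^*}$ on a Banach space $X$ is *monotone* if $\langle w-u,w^*-u^*\rangle\ge0$ whenever $w^*\in Gw$ and $u^*\in Gu$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying monotonicity. For $\lambda,\mu>0$, the resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ and $Q^B_\mu=(I+\mu J_E^{-1}B)^{-1}$ are single-valued and everywhere defined [16]. We use only their defining inclusions

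$$x-J^A_\lambda x\in\lambda A(J^A_\lambda x),\qquad J_E(y-Q^B_\mu y)\in\mu B(Q^B_\mu y). \tag{2.1}$$

The following fact is classical.

**Lemma 2.1.** *Let $G:X\to2^{X^*}$ be maximal monotone. Then $G^{-1}(0)$ is closed and convex. If $u_n\rightharpoonup z$, $u_n^*\in Gu_n$ and $\|u_n^*\|\to0$, then $0\in Gz$.*

*Proof.* By maximal monotonicity, $0\in Gz$ if and only if $\langle w-z,w^*\rangle\ge0$ whenever $w^*\in Gw$. Each of these inequalities defines a closed convex set of points $z$. For the second assertion, let $n\to\infty$ in $\langle w-u_n,w^*-u_n^*\rangle\ge0$, noting that $\{u_n\}$ is bounded. □

Thus $\Omega$ is closed and convex. If it is nonempty, then $P_\Omega$ is nonexpansive and $\langle x-P_\Omega x,z-P_\Omega x\rangle\le0$ for $x\in H$ and $z\in\Omega$; see [17]. For a contraction $f:H\to H$, Banach's principle therefore gives a unique point $\bar x=P_\Omega f(\bar x)$, and

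$$\langle f(\bar x)-\bar x,\,z-\bar x\rangle\le0,\qquad\forall\, z\in\Omega. \tag{2.2}$$

## 3. Main Result

We begin with the usual estimate for one resolvent step; compare [4] and [8, Step 3.2].

**Proposition 3.1.** *For $x\in H$ and $\lambda,\mu>0$, put*

$$q=Q^B_\mu Tx,\qquad b=J_E(Tx-q),\qquad s=J^A_\lambda(x-\lambda T^*b),\qquad a=x-\lambda T^*b-s. \tag{3.1}$$

*Then $a\in\lambda As$, $b\in\mu Bq$, and for every $p\in\Omega$,*

$$\|s-p\|^2\le\|x-p\|^2-\|a\|^2-\lambda(2-\lambda\|T\|^2)\|b\|^2 .$$

*Proof.* The inclusions are (2.1). Since $0\in Ap$ and $0\in B(Tp)$, monotonicity gives $\langle s-p,a\rangle\ge0$ and

$$\langle x-p,T^*b\rangle=\langle Tx-q,b\rangle+\langle q-Tp,b\rangle\ge\|b\|^2 .$$

Hence

$$\begin{aligned}\|s-p\|^2+\|a\|^2&\le\|s-p+a\|^2=\|x-p-\lambda T^*b\|^2\\&\le\|x-p\|^2-2\lambda\|b\|^2+\lambda^2\|T\|^2\|b\|^2.\qquad\square\end{aligned}$$

**Theorem 3.2.** *Let $H$ be a Hilbert space and $E$ a reflexive, strictly convex and smooth Banach space. Let $A:H\to2^H$ and $B:E\to2^{E^*}$ be maximal monotone, let $T:H\to E$ be a nonzero bounded linear operator, and assume $\Omega\ne\emptyset$. Let $f:H\to H$ be a $k$-contraction, $0\le k<1$. Let $x_1\in H$ and define $\{x_n\}$ by (1.2), where $\lambda_n,\mu>0$, $\alpha_n\in(0,1)$, $\beta_n,\gamma_n,\sigma_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume that*

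(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf\lambda_n\le\limsup\lambda_n<2/\|T\|^2$;

(iii) $\liminf\gamma_n(1-\sigma_n)>0$.

*Then $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_\Omega f(\bar x)$.*

*Proof.* Let $q_n,b_n,s_n,a_n$ be given by (3.1) with $x=x_n$ and $\lambda=\lambda_n$. Put

$$e_n=\|x_n-\bar x\|^2,\qquad v=f(\bar x)-\bar x,\qquad c=\tfrac12(1-k^2),\qquad\theta_n=\gamma_n(1-\sigma_n).$$

Then (1.2) is the convex combination

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\theta_n)x_n+\theta_ns_n. \tag{3.2}$$

By (ii) and (iii), after discarding finitely many indices, both $\theta_n$ and $\theta_n\lambda_n(2-\lambda_n\|T\|^2)$ are at least some fixed $\delta>0$.

**Step 1.** *We estimate one iteration.* By (3.2), convexity of $\|\cdot\|^2$ and Proposition 3.1,

$$\begin{aligned}\|x_{n+1}-\bar x-\alpha_nv\|^2&\le\alpha_n\|f(x_n)-f(\bar x)\|^2+(1-\alpha_n-\theta_n)e_n+\theta_n\|s_n-\bar x\|^2\\&\le(1-2c\alpha_n)e_n-\delta\big(\|a_n\|^2+\|b_n\|^2\big).\end{aligned} \tag{3.3}$$

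In particular, $\|x_{n+1}-\bar x\|\le\sqrt{e_n}+\|v\|$.

**Step 2.** *We show that, for each $\varepsilon>0$,*

$$e_{n+1}-\varepsilon\le(1-c\alpha_n)(e_n-\varepsilon)\qquad\text{for all large } n. \tag{3.4}$$

Suppose instead that $e_{n+1}>(1-c\alpha_n)e_n+c\alpha_n\varepsilon$ for all $n$ in an infinite set $N$. Expanding the square shows that the left side of (3.3) is at least $e_{n+1}-2\alpha_n\langle v,x_{n+1}-\bar x\rangle$. Insert these two bounds in (3.3) and divide by $\alpha_n$. For $n\in N$ this gives

$$c\varepsilon+ce_n+\frac{\delta}{\alpha_n}\big(\|a_n\|^2+\|b_n\|^2\big)<2\langle v,x_{n+1}-\bar x\rangle\le2\|v\|\big(\sqrt{e_n}+\|v\|\big). \tag{3.5}$$

In the rest of this step, $n$ runs through $N$. Since $ce_n\le2\|v\|(\sqrt{e_n}+\|v\|)$, the points $x_n$ are bounded, and hence so are the points $f(x_n)$. As $\alpha_n\to0$, (3.5) now forces $a_n\to0$ and $b_n\to0$ in norm. By (3.1) and (3.2),

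$$\begin{gathered}x_n-s_n=a_n+\lambda_nT^*b_n\to0,\qquad\|Tx_n-q_n\|=\|b_n\|\to0,\\ x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\theta_n(s_n-x_n)\to0 .\end{gathered}$$

Pass to an infinite subset of $N$ along which $x_n\rightharpoonup z$ for some $z\in H$. Then $s_n\rightharpoonup z$, $q_n\rightharpoonup Tz$ and $x_{n+1}\rightharpoonup z$. The elements $a_n/\lambda_n\in As_n$ and $b_n/\mu\in Bq_n$ tend to zero in norm, so $z\in\Omega$ by Lemma 2.1. Now (3.5) and (2.2) yield

$$0<c\varepsilon\le2\langle v,z-\bar x\rangle\le0,$$

a contradiction.

**Step 3.** *We conclude.* If (3.4) holds for all $n\ge m$, then

$$e_{n+1}-\varepsilon\le(e_m-\varepsilon)\prod_{j=m}^n(1-c\alpha_j).$$

The product tends to zero because $\sum_j\alpha_j=\infty$. Thus $\limsup e_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\bar x$. □

**Corollary 3.3.** *Theorem 1.1 holds.*

*Proof.* Conditions (a) and (c) imply (i) and (ii), while (d) and (e) imply (iii). If $f$ is a contraction on all of $H$, Theorem 3.2 applies directly. If $f$ is defined only on $C$, a sequence satisfying (1.2) must lie in $C$. It therefore also satisfies (1.2) for the $k$-contraction $f\circ P_C:H\to H$, and so converges to $\bar x=P_\Omega f(P_C\bar x)$. Since $C$ is closed, $\bar x\in C$, and hence $\bar x=P_\Omega f(\bar x)$. □

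**Remark 3.4.** The geometry of $E$ serves only to define $J_E$ and $Q^B_\mu$, since the one use of weak compactness takes place in $H$. No continuity of either mapping is needed, whereas [8] uses a Lipschitz bound for $J_E$ and treats $Q^B_\mu$ as nonexpansive. When $E$ is a Hilbert space, $J_E=I$, and the same deduction gives [8, Corollary 3.3].

### 3.1 Split Minimization Problems

Let $\phi:H\to(-\infty,\infty]$ and $\varphi:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Their subdifferentials are maximal monotone [18], and their null points are the minimizers of $\phi$ and $\varphi$. For $A=\partial\phi$ and $B=\partial\varphi$, the resolvents in (1.2) are the proximal mappings of $\lambda_n\phi$ and $\mu\varphi$, and

$$\Omega=\{x\in\operatorname{argmin}\phi:\ Tx\in\operatorname{argmin}\varphi\}.$$

If this set is nonempty and the other hypotheses of Theorem 3.2 hold, the iterates converge strongly to the split minimizer $\bar x=P_\Omega f(\bar x)$. This recovers the application in [8, Section 3.1].

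## 4. Conclusion

The theorem of Promluang and Kumam follows from one recursion, (3.3), and one weakly convergent subsequence. Boundedness and small residuals are needed only at indices where (3.4) fails, and there (3.5) supplies both. The proof does not use the uniform convexity or 2-uniform smoothness of $E$, the bound on $c_1$, condition (b), or the conditions on $\lambda_{n+1}-\lambda_n$ and $\sigma_{n+1}-\sigma_n$.
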